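# The Cost of an Unknown Threshold Variable for Uniform Inference in High-Dimensional Threshold Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Yan (2024) propose root-$n$ confidence intervals for the slopes of a high-dimensional threshold regression that do not require knowing whether a threshold effect exists. Their threshold variable is given. We determine what is lost when it is an unknown nonnegative combination of at most $m$ out of $K$ candidates. Suppose that the data are i.i.d., the candidates are independent standard normal and independent of well-conditioned sub-Gaussian regressors, the errors have bounded conditional variance, and the bounded, $s_0$-sparse slope vector satisfies $s_0\log p=o(\sqrt n)$. We prove that the minimax error for a slope is of order $\min\{1,\sqrt{\Psi/n}\}$, where $\Psi=\bar m\log(eK^2/\bar m^3)$ and $\bar m=\min\{m,\lfloor K^{2/3}\rfloor\}$. Uniform root-$n$ inference is therefore possible only for bounded $K$. The rate is $\sqrt{\log(eK)/n}$ for $m=1$ and $K^{1/3}/\sqrt n$ for $m\ge K^{2/3}$. For $m=K\le n^{3/2}$ and a known regressor covariance, we also find the optimal length of an honest interval at every threshold effect below a small constant. The hardest case lies between no effect and a fixed effect.

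**Keywords:** High-dimensional data, Honest confidence intervals, Minimax lower bounds, Threshold models, Threshold variable selection.

**JEL Codes:** C12, C13, C24.

# 1 Introduction

We study the two-regime model
$$Y_i=X_i'\beta_0+X_i'\delta_0\mathbf 1\{Z_i'\gamma_0<\tau_0\}+U_i,\qquad i=1,\dots,n. \tag{1.1}$$
Here $X_i$ contains $p$ regressors and $Z_i$ contains $K$ candidate threshold variables. The unknown weight vector $\gamma_0$ is nonnegative and has at most $m$ nonzero entries. When $m=1$, one unknown candidate determines the regime. When $m>1$, an unknown composite indicator does. The target is the slope vector $\alpha_0=(\beta_0',\delta_0')'$, and both $p$ and $K$ may exceed $n$.

For $K=1$, this is the model of Li and Yan (2024). They debias the threshold Lasso of Lee et al. (2016) to obtain intervals of length $O_p(n^{-1/2})$, designed to be valid both with and without a threshold effect. Their applications show that the threshold variable is itself uncertain. The growth regression is run with initial income and with literacy, and the fiscal regression with an interest rate and with unemployment. They list several threshold variables as a direction for future work. We ask how much of their uniformity can survive this extension.

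The answer is governed by
$$\Psi=\bar m\log\frac{eK^2}{\bar m^3},\qquad \bar m=\min\{m,\lfloor K^{2/3}\rfloor\}. \tag{1.2}$$
We first show that no procedure estimates a slope uniformly faster than $\min\{1,\sqrt{\Psi/n}\}$ (Theorem 1). This holds already for standard normal candidates that are independent of the regressors. For that design, we construct a debiased estimator that attains the bound when $s_0\log p=o(\sqrt n)$ (Theorem 2). It needs no sparsity of the precision matrix and no limit on the number of coefficients in a contrast. For $m=1$, the same rate is attainable under general dependence between candidates and regressors, given an overlap condition and slightly stronger sparsity (Theorem 4).

The exponent $1/3$ that appears for $m\ge K^{2/3}$ is neither of the two familiar ones. A dense $K$-dimensional signal becomes detectable at size $K^{1/4}/\sqrt n$, and its direction becomes estimable at size $K^{1/2}/\sqrt n$. The slopes need something in between. Correlations between the response and the candidates reveal only the product of the jump and the density of the index at the threshold. To recover the two regime levels, one must also learn where the threshold cuts the index. This takes a cubic statistic, which becomes informative at $K^{1/3}/\sqrt n$. As a result, when $m=K$ and $n\ll K\ll n^{3/2}$, the slopes are uniformly consistently estimable although the threshold variable is not.

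Next, for $m=K\le n^{3/2}$ and a known regressor covariance, we find the optimal length of an honest interval as a function of the threshold effect (Theorem 3). It is $K^{1/4}/\sqrt n$ with no effect and $(1+K/n)/\sqrt n$ with a small fixed effect. It peaks at $K^{1/3}/\sqrt n$ between these two cases.

The closest work on high-dimensional threshold regression takes the threshold variable as given (Lee et al., 2016; Callot et al., 2017; Li and Yan, 2024). So does the later revision of Li and Yan's paper, which explicitly leaves out effects that shrink to zero. Elliott and Müller (2014) and Yu and Phillips (2023) study slope inference under weak effects with a known ordering and fixed dimension. Threshold indices of fixed dimension are treated by Seo and Linton (2007), Yu and Fan (2021) and Lee et al. (2021). Mukherjee et al. (2022) estimate a separating hyperplane of growing dimension. We know of no earlier minimax rate for the slopes when the threshold variable is unknown.

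Two related rates are known in Gaussian sequence models. One is the logarithmic cost of estimating a linear functional over a union of subspaces (Cai and Low, 2004). The other is the elbow at sparsity $\sqrt K$ in detection and in estimation of a norm (Baraud, 2002; Collier et al., 2017). Lower bounds of that kind compare a mixture with a single null distribution, and here they stop at $K^{1/4}$. Our two hypotheses can both be far from the null. We compare them by splitting the experiment in two and bounding a posterior overlap. Second-moment bounds on overlaps also appear in Banks et al. (2018).

**Organization:** Section 2 gives the assumptions and the lower bound. Section 3 constructs the estimator and the intervals. Section 4 allows dependent candidates, and Section 5 concludes. The proofs are in the Appendix.

## Notation

We write $|a|_q$ for the $\ell_q$ norm, $|a|_0$ for the number of nonzero entries, $a^{(j)}$ for the $j$th entry, and $e_j$ for the $j$th unit vector. The vector $a_J$ equals $a$ on $J$ and zero elsewhere. For a matrix, $\|\cdot\|_\infty$ is the largest absolute entry. The standard normal density and distribution function are $\varphi$ and $\Phi$. Positive constants $c,C$ may change between lines. They depend only on $L$ and $\mathbb T$ in Assumption 1 and on the error level $\epsilon$.

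# 2 The Model and the Lower Bound

## 2.1 Assumptions

Fix $L\ge2$ and $\mathbb T=[t_0,t_1]$ with $t_0<t_1$. Let $s_0\ge2$ and $1\le m\le K$.

**Assumption 1.** *The observations are i.i.d., satisfy (1.1), and obey the following conditions.*

*(i) $Z\sim N(0,I_K)$, and $Z$ is independent of $X$.*

*(ii) $\gamma_0\ge0$, $|\gamma_0|_2=1$, $|\gamma_0|_0\le m$, and $\tau_0\in\mathbb T$.*

*(iii) $E[U\mid X,Z]=0$ and $E[U^2\mid X,Z]\le L^2$.*

*(iv) $E\exp\{(v'X)^2/L^2\}\le2$ for all unit $v$, and $\Sigma=E[XX']$ has smallest eigenvalue at least $1/L$.*

*(v) $|\alpha_0|_0\le s_0$ and $|\alpha_0|_2\le L$.*

Let $\mathcal P$ be the class of these distributions. The sign restriction in (ii) says that every candidate is oriented toward the upper regime. It labels the regimes and so identifies $\alpha_0$. Part (iii) allows heteroskedastic, heavy-tailed errors. The threshold effect may be zero or arbitrarily small.

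If $\gamma_0$ were revealed, (1.1) would be the model of Li and Yan with the uniform threshold variable $Q=\Phi(Z'\gamma_0)$. Part (i) is restrictive for an upper bound. It strengthens a lower bound, which then holds in every larger class.

## 2.2 The Lower Bound

**Theorem 1.** *There is $c>0$ such that, for all $n,p,K,m$ and every $j\in\{1,\dots,2p\}$,*
$$\inf_{\widehat a}\ \sup_{P\in\mathcal P}P\Big(|\widehat a-\alpha_0^{(j)}|\ge c\min\{1,\sqrt{\Psi/n}\}\Big)\ge\frac13 .$$
*Any interval that covers $\alpha_0^{(j)}$ with probability at least $0.9$ throughout $\mathcal P$ has, under some $P\in\mathcal P$, length at least $c\min\{1,\sqrt{\Psi/n}\}$ with probability at least $0.4$.*

*Both statements remain true if $s_0=2$, $X$ has independent Rademacher entries, and the nonzero weights in $\gamma_0$ are equal. If $\Psi\le\sqrt n$, one may also require $U$ to be standard normal and independent of $(X,Z)$.*

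Since $\Psi\ge c\log(eK)$, the root-$n$ rate is lost as soon as $K\to\infty$. No strengthening of the sparsity, moment or precision-matrix conditions in Li and Yan can restore it.

# 3 The Debiased Estimator and Uniform Inference

## 3.1 A Scalar Problem

Suppose that $(V_i,Z_i)$ are i.i.d., that $Z\sim N(0,I_K)$, that Assumption 1(ii) holds, and that
$$E[V\mid Z]=b+d\,\mathbf 1\{Z'\gamma_0<\tau_0\},\qquad E[V^2\mid Z]\le1 . \tag{3.1}$$
We use three blocks of $n_1=\lfloor n/3\rfloor$ observations. Put $\mu=b+d\Phi(\tau_0)$ and $x=-\sqrt{n_1}\,d\,\varphi(\tau_0)$. Gaussian integration gives, for every fixed $v$,
$$\sqrt{n_1}\,E[VZ]=x\gamma_0,\qquad \sqrt{n_1}\,E\big[V\{(v'Z)^2-|v|_2^2\}\big]=x\tau_0(v'\gamma_0)^2 . \tag{3.2}$$
These moments are classical in single-index models (Brillinger, 1982; Li, 1992). Kong and Valiant (2018) estimate a signal's size by related moment methods without estimating its direction.

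*Block 1: screening.* If $m\ge\lfloor K^{2/3}\rfloor$, which we call the dense case, put $\widehat J=\{1,\dots,K\}$ and $(\xi,\omega)=(1,K)$.

Otherwise, put $(\xi,\omega)=(\sqrt\Psi,m^{3/2})$ and $q=2\lceil\log(eK^2/m^3)\rceil$. Form $q$ groups of size $\lfloor n_1/q\rfloor$. Let $\check\theta^{(k)}$ be a median of the group means of $\sqrt{n_1}VZ^{(k)}$ (Nemirovski and Yudin, 1983). Set $\widehat J=\{k:|\check\theta^{(k)}|>\sqrt{8eq}\}$.

*Block 2: a direction.* Let $v=(n_1^{-1/2}\sum_iV_iZ_i)_{\widehat J}$, and let $\bar v$ have entries $|v^{(k)}|$.

*Block 3: four statistics.* Compute the mean $\bar V$ and
$$A=\frac1{\sqrt{n_1}}\sum_iV_i\,v'Z_i,\quad S=\frac1{\sqrt{n_1}}\sum_iV_i\,\bar v'Z_i,\quad B=\frac1{\sqrt{n_1}}\sum_iV_i\{(v'Z_i)^2-|v|_2^2\}.$$
For a large constant $M$, retain every $(\mu,x,\tau)\in\mathbb R^2\times\mathbb T$ that satisfies
$$\begin{aligned}
&\sqrt{n_1}\,|\bar V-\mu|\le M, &&|A-x^2|\le M(\xi|x|+\sqrt\omega),\\
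&xS\ge|x|^3-M|x|(\xi|x|+\sqrt\omega),\qquad &&|B-x^3\tau|\le M(\xi x^2+\xi^2|x|+\omega).
\end{aligned} \tag{3.3}$$
Thus $A$ measures the size of $x$, $S$ gives its sign, and the cubic statistic $B$ locates the threshold. Let $\mathcal C$ be the image of the retained set under
$$b=\mu+\frac{x\,\Phi(\tau)}{\sqrt{n_1}\,\varphi(\tau)},\qquad d=-\frac{x}{\sqrt{n_1}\,\varphi(\tau)}. \tag{3.4}$$
If $\Psi\le n/16$ and $\mathcal C$ is nonempty, let $\widehat b$ and $\widehat d$ be the midpoints of the ranges of its two coordinates. Otherwise set them to zero.

**Lemma 1.** *Suppose that (3.1) holds. Fix $\epsilon\in(0,1)$ and let $M$ be a large enough constant.*

*(i) In the dense case with $n\ge3$, or whenever $\Psi\le n/16$, with probability at least $1-\epsilon$ we have $(b,d)\in\mathcal C$ and*
$$\operatorname{diam}\mathcal C\le\frac C{\sqrt n}\min\Big\{\xi+\omega^{1/4}+\sqrt n|d|,\ \ \xi+\frac{\omega}{nd^2}\Big\}.$$

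*(ii) For every $n$, $|\widehat b-b|+|\widehat d-d|\le C\sqrt{\Psi/n}$ with probability at least $1-\epsilon$.*

## 3.2 The Debiased Estimator

Under Assumption 1 there is a constant $\sigma$, depending only on $L$, such that for every $u\in\mathbb R^p$,
$$E[(u'X)Y\mid Z]=u'\Sigma\beta_0+u'\Sigma\delta_0\mathbf 1\{Z'\gamma_0<\tau_0\},\qquad E[(u'X)^2Y^2\mid Z]\le\sigma^2|u|_2^2 . \tag{3.5}$$
After rescaling, Lemma 1(ii) supplies estimators $\widehat b(u)$ of $u'\Sigma\beta_0$ and $\widehat d(u)$ of $u'\Sigma\delta_0$. We combine them with the correction of van de Geer et al. (2014).

Let $g=(g_1',g_2')'$ be a unit vector and put $\ell=\log(2p)$. We describe the estimator of $g_1'\beta_0$. The estimator of $g_2'\delta_0$ is the same with $g_2$ and $\widehat d$ in place of $g_1$ and $\widehat b$. Use four parts of $n_2=\lfloor n/4\rfloor$ observations, and let $\widehat\Sigma_r$ be the Gram matrix of part $r$.

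*Part 1: a pilot.* Form $\lceil8\log(4p/\epsilon)\rceil$ groups of equal size. Compute $\widehat b(e_j)$ in each group at error level $1/4$, and let $\widehat c^{(j)}$ be a median of the results. Following Candès and Tao (2007), set
$$\widehat\beta\in\operatorname{argmin}\{|\beta|_1:\ |\widehat\Sigma_1\beta-\widehat c|_\infty\le\lambda\},\qquad \lambda=M_1\sqrt{\Psi\ell/n},$$
for a large constant $M_1$. Put $\widehat\beta=0$ if the program is infeasible.

*Part 2: an approximate inverse.* Let $\varsigma=\sqrt{\ell/n_2}$ and $G_0=0$. For $t=1,\dots,n_2$, define
$$v_t=\sinh(\varsigma G_{t-1}),\qquad u_t=L\,v_t/|v_t|_2,\qquad G_t=G_{t-1}+g_1-X_tX_t'u_t .$$
Here $\sinh$ acts entrywise, and $u_t=0$ if $v_t=0$. Put $u=n_2^{-1}\sum_tu_t$. This is an approachability strategy in the sense of Blackwell (1956), with the hyperbolic cosine potential of Spencer (1977).

*Parts 3 and 4: the correction.* Compute $\widehat b(u)$ on part 3, and estimate $g_1'\beta_0$ by
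$$g_1'\widehat\beta+\widehat b(u)-u'\widehat\Sigma_4\widehat\beta . \tag{3.6}$$
Let $\widehat a_g$ be the sum of the two estimates, truncated to $[-L,L]$.

**Theorem 2.** *For each $\epsilon\in(0,1)$, there are constants $M,M_1,c_0,C$ such that, if $s_0\log(2p)\le c_0\sqrt n$, then for every unit $g\in\mathbb R^{2p}$,*
$$\sup_{P\in\mathcal P}P\Big(|\widehat a_g-g'\alpha_0|>C\min\{1,\sqrt{\Psi/n}\}\Big)\le\epsilon .$$

Theorems 1 and 2 determine the minimax rate for each slope, including the logarithm. They also determine the minimax order of the length of an honest interval. The estimator uses $m$, $L$ and $\mathbb T$, but not $s_0$ or $\Sigma$.

## 3.3 The Length of Honest Confidence Intervals

We now let the interval adapt to the threshold effect. Take $m=K$, so that the index is any nonnegative combination. Define
$$r_n(\Delta)=\min\Big\{\frac{K^{1/4}}{\sqrt n}+\Delta,\ \ \frac1{\sqrt n}\Big(1+\frac K{n\Delta^2}\Big)\Big\},$$
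where the second entry is infinite at $\Delta=0$.

**Theorem 3.** *Let $n\ge3$, $m=K\le n^{3/2}$ and $j\le p$. Let $\vartheta$ be either $\beta_0^{(j)}$ or $\delta_0^{(j)}$.*

*(i) Suppose that $\Sigma$ is known, and fix $\epsilon\in(0,1)$. There is an interval that, under every $P\in\mathcal P$, with probability at least $1-\epsilon$, contains $\vartheta$ and has length at most $Cr_n(|\delta_0^{(j)}|)$. No restriction on $s_0$ is needed.*

*(ii) Suppose that an interval covers $\vartheta$ with probability at least $0.9$ under every $P\in\mathcal P$ with $\Sigma=I_p$. For each $\Delta\in[0,c]$, there is such a $P$ with $|\delta_0^{(j)}|=\Delta$ under which the length is at least $c\,r_n(\Delta)$ with probability at least $0.4$.*

**Case I. No Threshold Effect.** Here $r_n(0)=K^{1/4}/\sqrt n$. Even when the truth is linear, an honest interval must allow for threshold effects too small to detect.

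**Case II. Fixed Threshold Effect.** For a fixed $\Delta\in(0,c]$, $r_n(\Delta)$ is of order $(1+K/n)/\sqrt n$. Root-$n$ length is attainable exactly when $K=O(n)$. For large $n$, both hypotheses in the proof have effects comparable to $\Delta$. This bound therefore persists if weak effects are excluded from the model.

**Case III. Intermediate Threshold Effect.** For $K^{1/4}\le\sqrt n\Delta\le K^{1/3}$, the optimal length is of order $\Delta$. It thus increases with the threshold effect, up to order $K^{1/3}/\sqrt n$, and then falls.

# 4 Dependent Candidates

When a single candidate determines the regime, Assumption 1(i) can be dropped. For $1\le k,l\le K$, define
$$I^+_{kl}=\mathbf 1\{Z^{(k)}\ge t_1,\ Z^{(l)}\ge t_1\},\qquad I^-_{kl}=\mathbf 1\{Z^{(k)}<t_0,\ Z^{(l)}<t_0\}.$$

**Assumption 2.** *The observations are i.i.d. and satisfy (1.1) and Assumption 1(ii)–(v) with $m=1$. Every matrix $E[XX'I^\pm_{kl}]$ has smallest eigenvalue at least $1/L$.*

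The law of $(X,Z)$ is otherwise unknown, and the candidates may be among the regressors.

**Theorem 4.** *For each $\epsilon\in(0,1)$, there are $c_0,C$ with the following property. If $s_0\log(2p)\le c_0\sqrt{n/\log(eK)}$, then for every unit $g$ there is an estimator of $g'\alpha_0$ whose error is at most $C\sqrt{\log(eK)/n}$ with probability at least $1-\epsilon$, uniformly under Assumption 2.*

The distributions used for Theorem 1 with $m=1$ satisfy Assumption 2 once $L\ge\min\{\Phi(t_0),1-\Phi(t_1)\}^{-2}$. For such $L$, the rate is again sharp for each slope. The proof uses the pairwise aggregation of Juditsky and Nemirovski (2020).

# 5 Conclusion

Not knowing the threshold variable has a cost that no debiasing method can remove uniformly. For independent Gaussian candidates that are independent of the regressors, and $s_0\log p=o(\sqrt n)$, the cost is a factor of order $\sqrt\Psi$ until consistency itself is lost. The lower bound applies to every larger model, including time series models that contain the i.i.d. case. Our upper bounds require i.i.d. data and, for $m>1$, Assumption 1(i). We do not determine the rate for a composite index whose joint law with the regressors is unknown.

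# 6 Appendix

## 6.1 The Two Hypotheses

We use Le Cam's argument in the following form. Suppose that two mixtures of sampling distributions have constant target values $\vartheta_1$ and $\vartheta_2$ and are at total variation distance at most $1/3$. Then every estimator errs by at least $|\vartheta_1-\vartheta_2|/2$ with probability at least $1/3$ under one of them. Also, an interval with coverage $0.9$ contains both values with probability at least $0.8-1/3>0.4$ under the first mixture.

Define
$$f_\tau(z)=\frac{\mathbf 1\{z<\tau\}-\Phi(\tau)}{\varphi(\tau)},\qquad F=\sup_{\tau\in\mathbb T}\sup_z|f_\tau(z)|.$$
Let $\nu$ be a probability measure on $\mathbb R$, and let $T$ satisfy $\int T\,d\nu=0$, $\int T^2d\nu\le1$ and $8F\eta|T|\le1$. Let $P_{\eta,\tau,\gamma}$ be the law under which $Z\sim N(0,I_K)$ and $V$ given $Z$ has $\nu$-density
$$1+\eta f_\tau(Z'\gamma)T(y).$$

Unless stated otherwise, $\nu$ is the Rademacher law, $T(y)=y$ and $0\le\eta\le1/(8F)$. Then $E[V\mid Z]=\eta f_\tau(Z'\gamma)$. Let $X$ have independent Rademacher entries, independent of $(V,Z)$, and put $Y=X^{(j)}V$ for a fixed $j\le p$. If $\gamma$ satisfies Assumption 1(ii), this defines a member of $\mathcal P$ whose only possibly nonzero slopes are
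$$\beta_0^{(j)}=-\eta\,\frac{\Phi(\tau)}{\varphi(\tau)},\qquad \delta_0^{(j)}=\frac\eta{\varphi(\tau)}. \tag{6.1}$$
Observing $(Y,X,Z)$ amounts to observing $(V,Z)$ and the ancillary vector $X$.

Fix an interval $[\tau_1,\tau_1+w_0]\subset\mathbb T\setminus\{0\}$ with $0<w_0\le1$. Put $\tau_2=\tau_1+w$, where $0<w\le w_0$. We have $(\Phi/\varphi)'=1+\tau\Phi/\varphi>0$ and $(1/\varphi)'=\tau/\varphi\ne0$ on this interval. Hence replacing $\tau_1$ by $\tau_2$ changes each slope in (6.1) by at least $c\eta w$.

Let $\pi_k$ be the uniform distribution on vectors with $k$ entries equal to $k^{-1/2}$ and all others zero. Put
$$\mathbb P_{\eta,\tau}=\int P_{\eta,\tau,\gamma}^{\otimes n}\,d\pi_k(\gamma),\qquad N=n\eta^2,\qquad C_0=20F^2,\qquad \rho=\frac{k^2}Ke^{C_0N/k}.$$

**Lemma 2.** *For every $\nu$ and $T$ as above,*
$$\mathrm{KL}(\mathbb P_{\eta,\tau_2}\|\mathbb P_{\eta,\tau_1})\le CN(\rho^2+\sqrt\rho)/k^2 .$$
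*If $e^3\rho\le k/2$, the divergence is also at most $CNw^2(\rho^2+1)/k^2+CNwe^{-k/2}$.*

*Proof of Lemma 2.* **Step 1: covariances.** Put $h=f_{\tau_2}-f_{\tau_1}$. For a function $f$ with coefficients $c_r$ in the orthonormal Hermite basis and unit vectors $\gamma,\widetilde\gamma$,
$$E[f(Z'\gamma)f(Z'\widetilde\gamma)]=\sum_rc_r^2R^r,\qquad R=\gamma'\widetilde\gamma .$$
On the support of $\pi_k$, we have $R\in[0,1]$.

The function $f_\tau$ has $c_0=0$ and $c_r=-\mathrm{He}_{r-1}(\tau)/\sqrt{r!}$ for $r\ge1$. In particular, $c_1=-1$ for every $\tau$. Thus the coefficients of $h$ of orders zero and one vanish.

Cramér's inequality states that $|\mathrm{He}_r(t)|\le1.09\,e^{t^2/4}\sqrt{r!}$ (Abramowitz and Stegun, 1964, 22.14.17). Since $\mathrm{He}_r'=r\,\mathrm{He}_{r-1}$, every coefficient of $h$ is at most $Cw$ in absolute value. Also $Eh(Z'\gamma)^2\le Cw$, because $|h|\le Cw$ outside $[\tau_1,\tau_2]$. Therefore $H(R)=E[h(Z'\gamma)h(Z'\widetilde\gamma)]$ satisfies
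$$H(R)\le CR^2,\qquad H(R)\le Cw^2R^2+Cw\mathbf 1\{R>1/2\}. \tag{6.2}$$

**Step 2: a more informative experiment.** Draw $\gamma\sim\pi_k$. Given $\gamma$, draw two independent samples, each of $n$ i.i.d. pairs $(V,Z)$. All densities below are relative to $\nu\otimes N(0,I_K)$.

- The first sample has density $1+2\eta f_{\tau_1}(z'\gamma)T(y)$ under both hypotheses.
- The second has density $1$ under hypothesis 1 and $1+2\eta h(z'\gamma)T(y)$ under hypothesis 2.

For each $i$, keep the $i$th pair of one sample, chosen by a fair coin. The result has law $\mathbb P_{\eta,\tau_1}$ under hypothesis 1 and $\mathbb P_{\eta,\tau_2}$ under hypothesis 2. By data processing, it suffices to bound the divergence in the enlarged experiment.

Work under hypothesis 2. Let $\mathcal D_i$ consist of the whole first sample and $i$ pairs of the second. Write $\langle\cdot\rangle_i$ for the posterior average given $\mathcal D_i$. The law of $\mathcal D_0$ is the same under both hypotheses. Given $\mathcal D_i$, the next pair has density $1+2\eta\langle h(z'\gamma)\rangle_iT(y)$, against density $1$ under hypothesis 1. The chain rule and $\mathrm{KL}\le\chi^2$ give
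$$\mathrm{KL}\le4\eta^2\sum_{i=0}^{n-1}E\langle H(R)\rangle_i, \tag{6.3}$$
where $R=\gamma'\widetilde\gamma$ for two independent posterior draws.

**Step 3: the posterior overlap.** Fix $0\le i\le n$. Let $\Lambda_\gamma$ be the density of $\mathcal D_i$ given $\gamma$, let $\bar\Lambda=\int\Lambda_\gamma\,d\pi_k$, and let $E_0$ denote expectation under the product reference measure. Since $f_{\tau_1}$ and $h$ are centered and bounded by $F$ and $2F$,
$$E_0[\Lambda_\gamma\Lambda_{\widetilde\gamma}]\le(1+4\eta^2F^2R)^n(1+16\eta^2F^2R)^n\le e^{C_0NR}.$$
Let $J=kR$ be the size of the common support. Under $\pi_k\otimes\pi_k$,
$$\Pr(J=r)\le E\binom Jr\le\binom kr\Big(\frac kK\Big)^r\le\frac{(k^2/K)^r}{r!}. \tag{6.4}$$
Put $W_l=\iint\mathbf 1\{J\ge l\}\Lambda_\gamma\Lambda_{\widetilde\gamma}\,d\pi_k\,d\pi_k$. Since $W_l\le\bar\Lambda^2$,
$$E\langle\mathbf 1\{J\ge l\}\rangle_i=E_0[W_l/\bar\Lambda]\le E_0\sqrt{W_l}\le(E_0W_l)^{1/2}\le\Big(\sum_{r\ge l}\frac{\rho^r}{r!}\Big)^{1/2}.$$
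For $r\ge\max\{1,e^3\rho\}$, we have $\rho^r/r!\le(e\rho/r)^r\le C\min\{\rho,1\}e^{-2r}$. Hence
$$E\langle\mathbf 1\{J\ge l\}\rangle_i\le C\min\{\sqrt\rho,1\}\,e^{-l}\qquad\text{for }l\ge\max\{1,e^3\rho\}.$$
Summing against $2l-1$, and bounding the probability by one for smaller $l$, yields
$$E\langle R^2\rangle_i\le C\big(\rho^2+\min\{\sqrt\rho,1\}\big)/k^2 . \tag{6.5}$$
If $e^3\rho\le k/2$, the tail bound also gives $E\langle\mathbf 1\{R>1/2\}\rangle_i\le Ce^{-k/2}$. Substituting these bounds and (6.2) into (6.3) proves the lemma. □

**Remark.** Suppose that $m=K$ and $K/n\to\infty$. Take $k=n$ and a fixed $\eta>0$. By (6.5), every unit vector $\widehat\gamma$ computed from the data satisfies
$$E[\widehat\gamma'\gamma]\le E|\langle\gamma\rangle_n|_2\le(E\langle R\rangle_n)^{1/2}\to0 .$$
Thus the threshold variable is not uniformly estimable in this range, even with a fixed effect.

## 6.2 Proof of Theorem 1

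Take $k=\bar m$, $w=w_0$ and $\eta^2=c_1\min\{1,\Psi/n\}$, where $c_1$ is small and $C_0c_1\le1/4$. Put $z=eK^2/k^3$, so that $e\le z\le eK^2$. Then $N\le c_1k\log z$ and $\rho\le z^{1/4}k^2/K$. Consequently,
$$\frac{N\rho^2}{k^2}\le c_1e\,\frac{\log z}{\sqrt z}\le Cc_1,\qquad \frac{N\sqrt\rho}{k^2}\le c_1\frac{z^{1/8}\log z}{\sqrt K}\le Cc_1 .$$
By Lemma 2 and Pinsker's inequality, the two mixtures are within $1/9$ in total variation when $c_1$ is small. Each slope in (6.1) differs between them by at least $c\eta$. Le Cam's argument proves both statements.

For Gaussian errors, apply Lemma 2 with $\nu=N(0,1)$ and $T(y)=y\mathbf 1\{|y|\le1/(8F\eta)\}$. For $|t|\le F\eta$, we have $1+tT\ge1/2$, and so
$$\chi^2\big(N(t,1)\,\|\,(1+tT)\nu\big)\le4(e^{t^2}-1-t^2)+4t^2\int(y-T(y))^2d\nu(y)\le C\eta^4 .$$
Now replace the conditional law of $V$ by $N(\eta f_\tau(Z'\gamma),1)$. Each mixture moves by at most $C\sqrt{n\eta^4}$ in total variation. This is at most $Cc_1\le1/9$ when $\Psi\le\sqrt n$ and $c_1$ is small. The Gaussian mixtures are therefore within $1/3$ of each other. They have the slopes (6.1), and $U$ is standard normal and independent of $(X,Z)$. □

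## 6.3 Proof of Lemma 1

**Step 1: screening.** Put $\theta=x\gamma_0$. We claim that
$$E|\widehat J|\le2\omega,\qquad E|\theta_{\widehat J^c}|_2^2\le C\xi^2 . \tag{6.6}$$
This is immediate in the dense case.

Otherwise, $q\le4\Psi\le n_1$, and each group mean has variance at most $2q$. If the median deviates from $\theta^{(k)}$ by more than $y$, so do at least $q/2$ group means. Chebyshev's inequality gives
$$P(|\check\theta^{(k)}-\theta^{(k)}|>y)\le(8q/y^2)^{q/2}.$$
A zero coordinate is thus selected with probability at most $e^{-q/2}\le m^3/K^2$. Hence $E|\widehat J|\le m+m^3/K\le2m^{3/2}$.

If $|\theta^{(k)}|>2\sqrt{8eq}$, the same bound gives $P(k\notin\widehat J)\le32q/(\theta^{(k)})^2$. So $(\theta^{(k)})^2P(k\notin\widehat J)\le32eq$ for every $k$. Summing over the support of $\gamma_0$ proves (6.6).

**Step 2: coverage.** Put $\kappa=\gamma_0'v$. Given $\widehat J$, its mean is $x-x|(\gamma_0)_{\widehat J^c}|_2^2$ and its variance is at most one. Moreover, $|x||(\gamma_0)_{\widehat J^c}|_2^2\le|\theta_{\widehat J^c}|_2$. By (6.6),
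$$E(\kappa-x)^2\le C\xi^2,\qquad E|v|_2^2\le x^2+2\omega .$$
Given $v$, (3.2) shows that $A$, $S$ and $B$ have means $x\kappa$, $x\gamma_0'\bar v$ and $x\tau_0\kappa^2$. Their standard deviations are at most $|v|_2$, $|v|_2$ and $\sqrt2|v|_2^2$. Since $\gamma_0\ge0$, we have $\gamma_0'\bar v\ge|\kappa|$.

By Markov's and Chebyshev's inequalities, the following hold together with probability at least $1-\epsilon$:

- $|\kappa-x|\le C\xi$ and $|v|_2^2\le C(x^2+\omega)$;
- each of $\bar V,A,S,B$ is within $C$ standard deviations of its conditional mean.

Since $\xi\ge1$, these bounds imply (3.3) at the true $(\mu,x,\tau_0)$ for large $M$.

**Step 3: diameter.** On this event, let $(\widetilde\mu,\widetilde x,\widetilde\tau)$ also satisfy (3.3). Put
$$D=|x-\widetilde x|+|x||\tau_0-\widetilde\tau|,\qquad \zeta=\xi+\omega^{1/4}.$$
By (3.4), the corresponding points of $\mathcal C$ are within $C(1+D)/\sqrt n$ of each other. The inequality for $A$ gives
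$$\big||x|-|\widetilde x|\big|\le\min\Big\{|x|+|\widetilde x|,\ M\xi+\frac{2M\sqrt\omega}{|x|+|\widetilde x|}\Big\}\le C\zeta . \tag{6.7}$$
Hence $D\le C(\zeta+|x|)$.

Suppose that $|x|\ge C_1\zeta$ for a large constant $C_1$. Then $|x|/2\le|\widetilde x|\le2|x|$. The inequality for $S$ gives $xS>0$ and $\widetilde xS>0$, so $x$ and $\widetilde x$ have the same sign. By (6.7), $|x-\widetilde x|\le C(\xi+\sqrt\omega/|x|)$. The inequality for $B$ gives
$$|x|^3|\tau_0-\widetilde\tau|\le C(\xi x^2+\omega)+Cx^2|x-\widetilde x| .$$
Since $\sqrt\omega/|x|\le1+\omega/x^2$, we obtain $D\le C(\xi+\omega/x^2)$.

Suppose instead that $|x|<C_1\zeta$, so that $D\le C\zeta$. If $\omega^{1/4}\le\xi$, then $\zeta\le2\xi$. If not, then $\omega/x^2\ge c\sqrt\omega\ge c\zeta$. In both cases, $D\le C(\xi+\omega/x^2)$ again. Since $|x|$ is of order $\sqrt n|d|$, this proves (i).

Considering $|x|\le\omega^{1/3}$ and $|x|>\omega^{1/3}$ separately shows that the minimum in (i) is at most $C(\xi+\omega^{1/3})\le C\sqrt\Psi$. This proves (ii) when $\Psi\le n/16$. Otherwise, (ii) follows from $|b|+|d|\le3$. □

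## 6.4 Proof of Theorem 2

It suffices to treat (3.6), since the argument for $\delta_0$ is identical. Each of the finitely many bounds below can be made to fail with arbitrarily small fixed probability by enlarging the constants. We then choose $c_0$ small, which also makes $\ell/n$ small.

**Step 1: the pilot.** Lemma 1(ii), Hoeffding's inequality for the number of unsuccessful groups, and a union bound give $|\widehat c-\Sigma\beta_0|_\infty\le C\sqrt{\Psi\ell/n}$. Bernstein's inequality for sub-exponential variables gives
$$\|\widehat\Sigma_1-\Sigma\|_\infty+|(\widehat\Sigma_1-\Sigma)\beta_0|_\infty\le C\sqrt{\ell/n}.$$
Thus $\beta_0$ is feasible for large $M_1$.

Put $a=\widehat\beta-\beta_0$. From $|\widehat\beta|_1\le|\beta_0|_1$, we get $|a|_1\le2\sqrt{s_0}|a|_2$. For small $c_0$, we have $\|\widehat\Sigma_1-\Sigma\|_\infty\le1/(8Ls_0)$. Therefore
$$\frac{|a|_1^2}{8Ls_0}\le a'\widehat\Sigma_1a\le2\lambda|a|_1 .$$
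It follows that $|a|_1\le16Ls_0\lambda$ and $|\widehat\beta|_2\le L+|a|_1\le C\sqrt\Psi$.

**Step 2: the approximate inverse.** Given the past, the entries of $G_t-G_{t-1}$ are sub-exponential with bounded norm and have mean vector $g_1-\Sigma u_t$. Let $\Gamma_t=\sum_j\cosh(\varsigma G_t^{(j)})$. The addition formula for $\cosh$, Taylor's theorem and $|\sinh|\le\cosh$ give, for small $\varsigma$,
$$E[\Gamma_t\mid\text{past}]\le(1+C\varsigma^2)\Gamma_{t-1}+\varsigma\,v_t'(g_1-\Sigma u_t).$$
The last term is nonpositive, because $v_t'\Sigma u_t\ge|v_t|_2\ge v_t'g_1$. Hence $E\Gamma_{n_2}\le pe^{C\ell}$, and Markov's inequality gives $|G_{n_2}|_\infty\le C\sqrt{n\ell}$.

The same argument applies to the martingale $\sum_t(X_tX_t'-\Sigma)u_t$, for which the linear term vanishes. This martingale and $G_{n_2}$ add up to $n_2(g_1-\Sigma u)$. Thus
$$|u|_2\le L,\qquad |g_1-\Sigma u|_\infty\le C\sqrt{\ell/n}.$$

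**Step 3: the error.** Subtracting $g_1'\beta_0$ from (3.6) leaves
$$\{\widehat b(u)-u'\Sigma\beta_0\}-u'(\widehat\Sigma_4-\Sigma)\widehat\beta+(g_1-\Sigma u)'a .$$
Condition on parts 1 and 2. The first term is at most $C\sqrt{\Psi/n}$ by (3.5) and Lemma 1(ii). The second is at most $C|\widehat\beta|_2/\sqrt n\le C\sqrt{\Psi/n}$ by Chebyshev's inequality. The third is at most
$$C\sqrt{\ell/n}\;s_0\lambda\le C\,\frac{s_0\ell}{\sqrt n}\sqrt{\Psi/n}\le C\sqrt{\Psi/n}.$$
Truncation to $[-L,L]$ cannot increase the error and bounds it by $2L$. □

## 6.5 Proof of Theorem 3

For (i), take $u=\Sigma^{-1}e_j$ in (3.5) and apply Lemma 1(i) with $(\xi,\omega)=(1,K)$. Use the range of the relevant coordinate of $\mathcal C$, rescaled, as the interval.

For (ii), put $\eta=\Delta\varphi(\tau_1)$. In each comparison below, the first hypothesis has parameters $(\eta,\tau_1)$, so its threshold effect is $\Delta$. We obtain three lower bounds on the length.

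**(a) The bound $c/\sqrt n$.** Fix $\gamma=e_1$ and compare $\eta$ with $\eta+c/\sqrt n$ at $\tau_1$. The divergence between the two product laws is at most $Cc^2$. By (6.1), $\vartheta$ changes by order $n^{-1/2}$.

**(b) The bound $cK^{1/4}/\sqrt n$, when $N\le c_2\sqrt K/4$.** Take $k=\lceil\sqrt K\rceil$ and $\widetilde\eta^2=c_2\sqrt K/n$, with $c_2$ small. By (6.4), $E(1+t)^J\le e^{tk^2/K}$ under $\pi_k\otimes\pi_k$ for $t\ge0$. Hence, for every $\eta^*\le\widetilde\eta$,
$$1+\chi^2(\mathbb P_{\eta^*,\tau_1}\|\mathbb P_{0,\tau_1})\le E\,e^{C_0c_2J}\le\exp\{4(e^{C_0c_2}-1)\}.$$
Both $\mathbb P_{\eta,\tau_1}$ and $\mathbb P_{\widetilde\eta,\tau_1}$ are thus within $1/6$ of $\mathbb P_{0,\tau_1}$ in total variation. Since $\eta\le\widetilde\eta/2$, their targets differ by at least $c\widetilde\eta$.

**(c) The bound $c\min\{\sqrt N,K/N\}/\sqrt n$, when $1\le N\le c_3K$.** Take $k=\lceil N\rceil$. Then $\rho\le e^{C_0}k^2/K$, so $k\le K$ and $e^3\rho\le k/2$ for small $c_3$. The second bound of Lemma 2 gives
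$$\mathrm{KL}\le C(w^2N^3/K^2+w).$$
Choose $w=c\min\{1,K/N^{3/2}\}$. The divergence is then small, and the targets differ by at least $c\eta w$.

If $N\le c_2\sqrt K/4$, then (b) gives the result. Otherwise, $\sqrt n\,r_n(\Delta)\le C\min\{\sqrt N,1+K/N\}$. This is bounded when $N<1$ or $N>c_3K$, and then (a) applies. In the remaining range, (c) applies. □

## 6.6 Proof of Theorem 4

Write $\gamma_0=e_{k_0}$ and $g'\alpha_0=(g_1-g_2)'\beta_0+g_2'(\beta_0+\delta_0)$. Consider the first term, $\vartheta=(g_1-g_2)'\beta_0$.

If $k_0\in\{k,l\}$, the data $(I^+_{kl}Y,I^+_{kl}X)$ follow a linear model with coefficient $\beta_0$. Add an artificial independent standard normal candidate. These data then satisfy Assumption 1 with $K=1$, no threshold effect, and $2L$ in place of $L$.

Form $q=\lceil8\log(2K/\epsilon)\rceil$ groups of equal size. For each unordered pair $\{k,l\}$, including $k=l$, apply Theorem 2 in each group at error level $1/4$. The sparsity condition of Theorem 4 permits this. Let $\widehat a_{kl}=\widehat a_{lk}$ be a median of the resulting estimates of $\vartheta$. By Hoeffding's inequality and a union bound, with probability at least $1-\epsilon/2$,
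$$\max_l|\widehat a_{k_0l}-\vartheta|\le r:=C\sqrt{\log(eK)/n}.$$
On this event,
$$\vartheta-r\le\min_k\widehat a_{kk_0}\le\min_k\max_l\widehat a_{kl}\le\max_l\widehat a_{k_0l}\le\vartheta+r .$$
Thus $\min_k\max_l\widehat a_{kl}$ estimates $\vartheta$ within $r$. The same argument with $I^-_{kl}$ estimates $g_2'(\beta_0+\delta_0)$. □

# References

Abramowitz, M. and I. A. Stegun (1964). *Handbook of Mathematical Functions*. National Bureau of Standards.

Banks, J., C. Moore, R. Vershynin, N. Verzelen, and J. Xu (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Transactions on Information Theory 64*, 4872–4894.

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli 8*, 577–606.

Blackwell, D. (1956). An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics 6*, 1–8.

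Brillinger, D. R. (1982). A generalized linear model with "Gaussian" regressor variables. In *A Festschrift for Erich L. Lehmann*. Wadsworth.

Cai, T. T. and M. G. Low (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. *The Annals of Statistics 32*, 552–576.

Callot, L., M. Caner, A. B. Kock, and J. A. Riquelme (2017). Sharp threshold detection based on sup-norm error rates in high-dimensional models. *Journal of Business & Economic Statistics 35*, 250–264.

Candès, E. and T. Tao (2007). The Dantzig selector: Statistical estimation when $p$ is much larger than $n$. *The Annals of Statistics 35*, 2313–2351.

Collier, O., L. Comminges, and A. B. Tsybakov (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *The Annals of Statistics 45*, 923–958.

Elliott, G. and U. K. Müller (2014). Pre and post break parameter inference. *Journal of Econometrics 180*, 141–157.

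Juditsky, A. and A. Nemirovski (2020). Near-optimal recovery of linear and $N$-convex functions on unions of convex sets. *Information and Inference 9*, 423–453.

Kong, W. and G. Valiant (2018). Estimating learnability in the sublinear data regime. *Advances in Neural Information Processing Systems 31*.

Lee, S., Y. Liao, M. H. Seo, and Y. Shin (2021). Factor-driven two-regime regression. *The Annals of Statistics 49*, 1656–1678.

Lee, S., M. H. Seo, and Y. Shin (2016). The lasso for high dimensional regression with a possible change point. *Journal of the Royal Statistical Society: Series B 78*, 193–210.

Li, J. and H. Yan (2024). Uniform inference in high-dimensional threshold regression models. arXiv:2404.08105, version of September 2024. Later revised as "Inference for high-dimensional regression with a possible threshold."

Li, K.-C. (1992). On principal Hessian directions for data visualization and dimension reduction: Another application of Stein's lemma. *Journal of the American Statistical Association 87*, 1025–1039.

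Mukherjee, D., M. Banerjee, and Y. Ritov (2022). On robust learning in the canonical change point problem under heavy tailed errors in finite and growing dimensions. *Electronic Journal of Statistics 16*, 1153–1252.

Nemirovski, A. S. and D. B. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.

Seo, M. H. and O. Linton (2007). A smoothed least squares estimator for threshold regression models. *Journal of Econometrics 141*, 704–735.

Spencer, J. (1977). Balancing games. *Journal of Combinatorial Theory, Series B 23*, 68–74.

van de Geer, S., P. Bühlmann, Y. Ritov, and R. Dezeure (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *The Annals of Statistics 42*, 1166–1202.

Yu, P. and X. Fan (2021). Threshold regression with a threshold boundary. *Journal of Business & Economic Statistics 39*, 953–971.

Yu, P. and P. C. B. Phillips (2023). Calibrating the confidence intervals in threshold regression. Working paper.
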